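# A SHORT PROOF OF GEOMETRIC CONVERGENCE FOR NOISY BISECTION SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic bisection algorithm (PBA) searches for a point $X^*\in[0,1]$ using left-or-right answers, each of which is correct with probability $p$. Waeber, Frazier, and Henderson [*SIAM J. Control Optim.*, 51 (2013), pp. 2261–2279] proved that its expected absolute error $\mathbb E[|X^*-X_n|]$ decays geometrically. We prove their theorem in a few lines, from one identity and one inequality. The argument gives an explicit bound for every $n$ and every positive prior density. A separate counting argument shows that the resulting exponential rate is exact.

**Key words.** probabilistic bisection, noisy binary search, geometric convergence, posterior median, Chernoff information

**AMS subject classifications.** 93E20, 68W40, 62C10, 60G50

## 1. Introduction

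In a noisy bisection search, an oracle reports on which side of a chosen point an unknown target $X^*\in[0,1]$ lies, and each report is correct with probability $p\in(1/2,1)$. The probabilistic bisection algorithm (PBA) of Horstein [4] keeps a posterior distribution for $X^*$ and uses its median $X_n$ both as the current estimate and as the next query.

Burnashev and Zigangirov [1] established a geometric rate for a version of the algorithm that works on a grid. For the PBA itself, Waeber, Frazier, and Henderson [8, Theorem 5.1] proved that $\mathbb E[|X^*-X_n|]=o(c^{-n})$ for some $c=c(p)>1$ when $X^*$ is drawn from the prior. Their proof consists of a lemma and five propositions. It couples the posterior tail masses with random walks, applies Hoeffding's inequality, takes a union bound over a shrinking grid, and passes from convergence in probability to convergence in mean by uniform integrability.

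Later analyses follow the queries around the target. Frazier, Henderson, and Waeber [3] use nine lemmas on supermartingales and excursions to prove almost sure geometric convergence to a fixed target, for an update that understates the reliability of the oracle. The recent paper [9], according to its abstract, obtains a geometric rate by describing how the queries oscillate around the target. We work in the Bayesian setting of [8] and do not treat fixed targets.

Our proof has two steps. The expected error is exactly the integral over $x$ of the expected mass of the smaller posterior tail at $x$. Each query shrinks the expected square root of this mass by a fixed factor. No coupling, concentration inequality, grid, union bound, or uniform integrability is needed. Replacing the square root by the best fractional power gives the exact exponential rate, which was left open in [8].

The ingredients have precedents. The smaller tail mass and its behavior under one query come from the proof of [8, Proposition 5.3], and we rederive what we need. Shayevitz and Feder [6, section II-D] measure the spread of a distribution function $F$ by $\int_0^1\lambda(F(x))\,dx$, with $\lambda$ concave and symmetric, within a contraction analysis of Horstein's scheme and its generalizations. Our argument corresponds to the choice $\lambda(u)=(2\min\{u,1-u\})^s$. Taking a fractional moment is the device of Chernoff [2]. It was brought to a causal, grid-based variant of Horstein's scheme by Lalitha, Khina, and Javidi [5], whose exponent $\psi(s)$ is $-\log_2\rho_s$ in the notation below. Our contribution is to combine the one-step moment bound with the classical formula for the mean deviation about a median, which removes the remaining steps of [8], and to show that this loses nothing in the exponent. We are not aware of an earlier account of either point.

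Section 2 states the model, and section 3 describes the algorithm. Section 4 contains the main result and its proof, followed by the matching lower bound. Section 5 concludes. The appendix checks the Bayes update and proves the supplementary statements about the constant.

## 2. Problem statement

Fix $p\in(1/2,1)$ and write $q=1-p$. The target $X^*$ has a known density $f_0$ that is positive on $[0,1]$. Let $(Q_n)_{n\ge0}$ be independent Bernoulli$(p)$ random variables, independent of $X^*$. A query at $X_n$ returns

$$Z_n=\big(\mathbb 1\{X^*\ge X_n\}-\mathbb 1\{X^*<X_n\}\big)(2Q_n-1).$$

Thus $+1$ means "right," $-1$ means "left," and the answer is correct when $Q_n=1$. We write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation conditional on $Z_0,\dots,Z_{n-1}$.

## 3. The probabilistic bisection algorithm

For $n=0,1,2,\dots$, the PBA performs the following steps.

1. Compute the median $X_n=F_n^{-1}(1/2)$, where $F_n$ is the distribution function of $f_n$.
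2. Query at $X_n$. The *indicated side* is $[X_n,1]$ if $Z_n=+1$ and $[0,X_n)$ if $Z_n=-1$.
3. Set

$$f_{n+1}(y)=\begin{cases}2p\,f_n(y)&\text{if $y$ is on the indicated side},\\ 2q\,f_n(y)&\text{otherwise}.\end{cases}\tag{3.1}$$

Every $f_n$ is a positive density, so its median is unique.

**Lemma 3.1.** *Under $\mathbb P_n$, the target $X^*$ has density $f_n$, and $Z_n$ takes each of the values $\pm1$ with probability $1/2$.*

This is Bayes' rule together with $(p+q)/2=1/2$. The computation is written out in the appendix.

## 4. Main result: Geometric decay of the expected error

For $s\in[0,1]$ define

$$\rho_s=\frac{(2p)^s+(2q)^s}{2}.$$

The numbers $2p$ and $2q$ are distinct and average to $1$, so strict concavity gives $\rho_s<1$ for $0<s<1$.

**Theorem 4.1.** *For every $s\in(0,1)$ and every $n\ge0$, the medians of the PBA satisfy*

$$\mathbb E[|X^*-X_n|]\le\tfrac12\,\rho_s^{\,n}.$$

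*In particular, $\mathbb E[|X^*-X_n|]=o(c^{-n})$ for every $c\in(1,1/\rho_s)$.*

The choice $s=1/2$, for which $\rho_s=(\sqrt p+\sqrt q)/\sqrt2$, already gives [8, Theorem 5.1]. Proposition 4.2 below shows that Theorem 4.1 also covers every value of $c$ obtained there.

### 4.1. Proof of the main result

Each $x\in[0,1]$ cuts the interval into two tails. Let $T_n(x)$ be the tail facing away from the median, namely $[0,x)$ if $x\le X_n$ and $(x,1]$ if $x>X_n$. Since $F_n(X_n)=1/2$, this is the tail of smaller mass:

$$\mathbb P_n(X^*\in T_n(x))=M_n(x):=\min\{F_n(x),\,1-F_n(x)\}.$$

A point $x\ne X_n$ lies strictly between $X_n$ and $X^*$ exactly when $X^*\in T_n(x)$. Hence $|X^*-X_n|=\int_0^1\mathbb 1\{X^*\in T_n(x)\}\,dx$, and taking expectations gives

$$\mathbb E[|X^*-X_n|]=\int_0^1\mathbb E[M_n(x)]\,dx.\tag{4.1}$$

The tail $T_n(x)$ lies entirely on one side of $X_n$. The update (3.1) therefore multiplies its mass by a factor $\xi_n(x)$ that equals $2p$ or $2q$, each with $\mathbb P_n$-probability $1/2$. Thus

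$$M_{n+1}(x)=\min\{\xi_n(x)M_n(x),\,1-\xi_n(x)M_n(x)\}\le\xi_n(x)M_n(x),\tag{4.2}$$

and so $\mathbb E_n[M_{n+1}(x)^s]\le\rho_s M_n(x)^s$. Iterating, and using $0\le 2M_n(x)\le1$, we obtain

$$\mathbb E[2M_n(x)]\le\mathbb E[(2M_n(x))^s]\le\rho_s^{\,n}\,(2M_0(x))^s\le\rho_s^{\,n}.$$

Substituting this into (4.1) proves the theorem. $\square$

### 4.2. Exact rate and consistency

The results of this subsection are not needed for Theorem 4.1. The first compares its constant with that of [8], where $c$ may be any number in $(1,C)$ and $\ln C$ is the smaller root $u$ of

$$\left(\frac{u+D}{\ln(p/q)}\right)^2=u,\qquad D=\tfrac12\ln(4pq)<0.\tag{4.3}$$

Define

$$\theta=\frac{\ln(1/(2q))}{\ln(p/q)}\in(0,1),\qquad C_*=2\,\theta^\theta(1-\theta)^{1-\theta}.$$

Equivalently, $\theta$ is the unique solution of $(2p)^\theta(2q)^{1-\theta}=1$.

**Proposition 4.2.** *We have $\min_{0<s<1}\rho_s=1/C_*$ and $C_*>C^2>1$.*

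The exponent in Theorem 4.1 is therefore more than twice that of [8]. For $p=0.9$, for example, $C\approx1.046$ and $C_*\approx1.119$. The number $\ln C_*$ is the Chernoff information between the Bernoulli$(1/2)$ and Bernoulli$(p)$ distributions. As $p\to1$, $C_*$ tends to $2$, the constant of noise-free bisection.

No larger constant is possible, because the inequality in (4.2) is an equality as long as the median does not cross $x$.

**Theorem 4.3.** *There is a constant $\kappa>0$, depending only on $p$, such that for all $n\ge1$,*

$$\kappa\,\mathbb E[|X^*-X_0|]\;n^{-3/2}\,C_*^{-n}\le\mathbb E[|X^*-X_n|]\le\tfrac12\,C_*^{-n}.$$

*Hence $\mathbb E[|X^*-X_n|]^{1/n}\to1/C_*$ for every positive prior density.*

Both statements are proved in the appendix. Consistency, with a rate, follows from the upper bound.

**Corollary 4.4.** *For every $c\in(1,C_*)$, we have $c^n|X^*-X_n|\to0$ almost surely.*

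*Proof.* The series $\sum_n c^n|X^*-X_n|$ has expectation at most $\frac12\sum_n(c/C_*)^n<\infty$, so it converges almost surely. $\square$

## 5. Summary and future research

Geometric convergence of the PBA follows from the identity (4.1) and the one-step inequality (4.2), and these also determine the exponential rate of the expected absolute error. Three questions are not addressed here.

(i) The bounds in Theorem 4.3 differ by a factor of order $n^{3/2}$. Precise asymptotics would require a closer study of the recursion (4.2).

(ii) Once $X^*$ is fixed, the answers are no longer fair coin flips. A comparably short argument for that setting would complement [3, 9].

(iii) Theorem 4.3 concerns median queries only. It does not identify the best rate attainable by other query rules.

## Appendix. Additional proofs

*Proof of Lemma 3.1.* Suppose that $X^*$ has density $f_n$ under $\mathbb P_n$, as it does for $n=0$. The variable $Q_n$ is independent of $(X^*,Z_0,\dots,Z_{n-1})$. Given the past answers and $X^*=y$, a possible answer therefore has probability $p$ if $y$ is on the side it indicates, and probability $q$ otherwise. Both sides have mass $1/2$, so each answer has $\mathbb P_n$-probability $(p+q)/2=1/2$. Bayes' rule multiplies $f_n(y)$ by the likelihood, $p$ or $q$, and divides by $1/2$. This is (3.1), which completes the induction. $\square$

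*Proof of Proposition 4.2.* Since $\rho_0=\rho_1=1$ and $\rho_s<1$ in between, the minimum is attained at some $\sigma\in(0,1)$. The derivative vanishes there, so

$$(2p)^\sigma\ln(2p)+(2q)^\sigma\ln(2q)=0.$$

The weights $(2p)^\sigma/(2\rho_\sigma)$ and $(2q)^\sigma/(2\rho_\sigma)$ sum to $1$, so the equation characterizing $\theta$ shows that they equal $\theta$ and $1-\theta$. Consequently,

$$C_*=(2\theta)^\theta\,(2(1-\theta))^{1-\theta}=\frac{\big((2p)^\theta(2q)^{1-\theta}\big)^\sigma}{\rho_\sigma}=\frac1{\rho_\sigma}.$$

For the comparison with $C$, put $t=\frac12\ln(p/q)$. The left side of (4.3) exceeds the right side at $u=0$ and is smaller at $u=|D|$. Thus $0<\ln C<|D|$, and (4.3) gives $\ln C<D^2/(4t^2)$.

Next, $2p=e^{D+t}$ and $2q=e^{D-t}$, so

$$\rho_s=e^{sD}\cosh(st)\le\exp(sD+s^2t^2/2).$$

At $s=1$ this shows that $|D|\le t^2/2$. We may therefore take $s=|D|/t^2\in(0,1/2]$, which gives

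$$1/C_*\le\exp\big(-D^2/(2t^2)\big)<C^{-2}.\qquad\square$$

*Proof of Theorem 4.3.* The upper bound follows from Theorem 4.1 and Proposition 4.2.

For the lower bound, fix $x$ and omit it from the notation. Each $\xi_j$ is determined by $Z_0,\dots,Z_j$ and is uniform on $\{2p,2q\}$ under $\mathbb P_j$. Hence the word $(\xi_0,\dots,\xi_{n-1})$ is uniform on $\{2p,2q\}^n$. Put $L_j=\xi_0\cdots\xi_{j-1}$, with $L_0=1$, and call the word *good* if $L_j\le1$ for all $j\le n$. Since $M_0\le1/2$, induction using the equality in (4.2) shows that a good word has $M_j=L_jM_0$ for all $j\le n$.

Let $k=\lfloor\theta n\rfloor$, and consider the words with exactly $k$ letters equal to $2p$. Each of them has

$$L_n=(2p)^k(2q)^{n-k}=(p/q)^{k-\theta n}\in[q/p,\,1].$$

Each also has a good cyclic shift, by the classical rotation argument (see [7]). Indeed, choose $m\in\{0,\dots,n\}$ maximizing $L_m$, and move the first $m$ letters to the end. The new partial products are $L_j/L_m$ for $m<j\le n$ and $L_nL_j/L_m$ for $1\le j\le m$, and all of these are at most $1$.

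A word has at most $n$ cyclic shifts, so at least $\binom nk/n$ of these words are good. Therefore

$$\mathbb E[M_n(x)]\ge\frac{q}{pn}\,2^{-n}\binom nk\,M_0(x).$$

Because $|k-\theta n|<1$, Stirling's formula gives $2^{-n}\binom nk\ge\kappa' n^{-1/2}C_*^{-n}$ for all $n\ge1$, with $\kappa'>0$ depending only on $p$. Integrating over $x$ and applying (4.1) at times $n$ and $0$ proves the lower bound with $\kappa=\kappa'q/p$. The limit follows because $\mathbb E[|X^*-X_0|]>0$. $\square$
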